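# A Short Analysis of Learning the Optimal Waiting Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent repeatedly decides how long to wait for a random event before switching to a costly alternative. Lattimore, György and Szepesvári gave regret bounds of order $\log(n)\sqrt n$ for this problem when arrival times are always revealed and $\log^{3/2}(n)\sqrt n$ when they are censored, together with a lower bound of order $\sqrt n$. We give short proofs of all three, with smaller constants in the upper bounds. Everything we need about the structure of the problem follows from one integration, and each upper bound then takes a few lines. In the censored case we also correct the algorithm, which as printed can suffer linear regret. A separate final argument removes the logarithms, so the minimax regret is of order exactly $\sqrt n$ in both settings.

## 1 Introduction

A commuter stands at a bus stop every morning for $n$ days. The ride takes time $\beta$ and the walk takes time $\omega>\beta$. On day $t$ she resolves to wait for at most time $Y_t$, and the bus arrives at time $X_t$. A waiting time $y$ costs

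$$\ell_t(y)\doteq\begin{cases}X_t+\beta,&\text{if }X_t\le y\,;\\ y+\omega,&\text{otherwise}\,.\end{cases}$$

The $X_t$ are independent copies of a random variable $X\in[0,\infty]$ whose distribution is unknown and arbitrary. Let $y^*\in[0,\infty]$ minimise $\ell(y)\doteq\mathbb E[\ell_t(y)]$. The regret is

$$R_n\doteq\sum_{t=1}^n\big(\ell_t(Y_t)-\ell_t(y^*)\big).$$

In the *full information setting* the commuter learns $X_t$ at the end of each day. In the *partial information setting* she learns it only if $X_t\le Y_t$, and otherwise knows just that $X_t>Y_t$.

This formulation is due to Lattimore, György and Szepesvári [9]. Their main result is that the minimax regret in both settings is $(\omega-\beta)\sqrt n$ up to logarithmic factors. Their Theorem 6 is a lower bound of this order, and their best upper bounds, Theorems 3 and 8, are

$$\mathbb E[R_n]\le(\omega-\beta)\big(11.6\sqrt n\log n-11\sqrt n+\log n+12\big)\tag{1}$$

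for Follow-the-Leader (FTL) with full information, and

$$\mathbb E[R_n]\le(\omega-\beta)\big(42+7\log^{3/2}(n)\sqrt n\big)\tag{2}$$

for an optimistic algorithm with partial information. We know of no other proofs of these bounds.

The full information problem is a repeated rent-or-buy problem, studied earlier for bounded durations by Krishnan, Long and Vitter [8]. Tail estimates related to those of [9] appear in recent work of Cui and Dinitz on ski rental [3]. Our Lemma 1 obtains such estimates by averaging the loss against the weight $e^y$. We borrow this weight from the randomised strategy of Karlin, Manasse, McGeoch and Owicki [6]; see [7] for a version with a variable cut-off. For censored observations we use action elimination [5] in the one-sided form that Zhao and Chen analysed for finitely many actions [12].

**Summary of Results.** As in [9], we confine the waiting times to an interval of logarithmic length and estimate the distribution uniformly. Two changes shorten the argument.

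- The structural part of [9] consists of three loss-difference formulas, an iterated halving of conditional tail probabilities, and a case analysis for the existence of $y^*$. We replace it by the observation that $\ell=I+I'$, where $I$ is the expected time spent waiting (Section 2).
- Our optimistic algorithm compares empirical losses directly, so there is no need to translate between losses and a test on increments of the distribution function.

Section 3 proves (1) and the lower bound, and Section 4 proves (2). Some change to the optimistic algorithm is unavoidable, since (2) is false for the version printed in [9] (Remark 3). Section 5, on which the earlier sections do not depend, improves both upper bounds to $O((\omega-\beta)\sqrt n)$. The only external result we use is inequality (4) below, which is also used in [9].

**Notation.** Subtracting $\beta$ from all losses and measuring time in units of $\omega-\beta$, we assume from now on that $\beta=0$ and $\omega=1$. In the original units all regret bounds are multiplied by $\omega-\beta$. Let $\ell^*\doteq\ell(y^*)$ and $\Delta(y)\doteq\ell(y)-\ell^*$. Since $Y_t$ is independent of $X_t$, we have $\mathbb E[R_n]=\sum_t\mathbb E[\Delta(Y_t)]$. Define

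$$S(x)\doteq\mathbb P\{X>x\},\qquad S_t(x)\doteq\frac1t\sum_{s=1}^t\mathbb 1\{X_s>x\},\qquad\hat\ell_t(y)\doteq\frac1t\sum_{s=1}^t\ell_s(y),$$

and $D_t\doteq\sup_x|S_t(x)-S(x)|$. Logarithms are natural and $z_+\doteq\max\{z,0\}$.

## 2 Structure of the Waiting Problem

Since $\ell_t(y)=\min\{X_t,y\}+\mathbb 1\{X_t>y\}$, the expected loss is

$$\ell(y)=I(y)+S(y),\qquad\text{where }I(y)\doteq\int_0^yS(x)\,dx.\tag{3}$$

In particular $0\le\ell(y)\le1+y$. As $I$ is continuous and $S$ is non-increasing and right-continuous, $\ell$ is lower semicontinuous on $[0,\infty]$. So its sublevel sets are closed, it attains its minimum on every closed interval, and $y^*$ exists. All of this, and the next lemma, also applies to $\hat\ell_t$, which is the expected loss under the empirical distribution.

**Lemma 1.** *For every distribution of $X$ and every $0\le x<\infty$:*

1. *$\min_{y\le x}\Delta(y)\le e^{-x}$.*
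2. *If $I(x)\le\ell^*$, as is the case when $x\le y^*$, then $\mathbb P\{X\ge x\}\le e^{1-x}$.*

*Proof.* Let $v=\min_{y\le x}\ell(y)\le\ell(0)\le1$. By (3), the locally absolutely continuous function $e^yI(y)$ has derivative $e^y\ell(y)$ almost everywhere. Hence

$$I(x)=e^{-x}\int_0^xe^y\ell(y)\,dy\ \ge\ (1-e^{-x})v\ \ge\ v-e^{-x}.\tag{$*$}$$

Part 1 is trivial if $y^*\le x$, and otherwise follows from $(*)$ and $I(x)\le I(y^*)\le\ell^*$. Part 2 is trivial if $x\le1$. Otherwise $(*)$ applied at $x-1$ gives $I(x-1)\ge\ell^*-e^{1-x}$, and so

$$\mathbb P\{X\ge x\}\le I(x)-I(x-1)\le e^{1-x}.\qquad\square$$

The Dvoretzky–Kiefer–Wolfowitz–Massart inequality [4, 10] states that, for any distribution, any $t\ge1$ and any $z\ge0$,

$$\mathbb P\{D_t>z\}\le2e^{-2tz^2}.\tag{4}$$

Integrating gives $\mathbb E[D_t^2]\le1/t$, so $\mathbb E[D_t]\le1/\sqrt t$. By (3), the error in the empirical loss satisfies

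$$|\hat\ell_t(y)-\ell(y)|\le D_t+\int_0^y|S_t(x)-S(x)|\,dx\le(1+y)D_t.\tag{5}$$

## 3 Full Information Setting

FTL starts with $Y_1=0$ and lets $Y_{t+1}$ be any minimiser of $\hat\ell_t$ lying in $\{0,X_1,\dots,X_t\}$; compare [9, Remark 4]. Such a minimiser exists because $\hat\ell_t$ only decreases at sample points. It is finite because $\hat\ell_t(\infty)=\infty$ if some sample is infinite. The convention excludes only ties beyond the largest sample, where $\hat\ell_t$ is constant.

**Theorem 1 (FTL Regret).** *FTL satisfies $\mathbb E[R_n]\le1+2(2+\log n)\sqrt{n-1}$.*

*Proof.* Let $Y=Y_{t+1}$. The empirical distribution gives mass at least $1/t$ to $[Y,\infty]$, and $Y$ is optimal for that distribution. Part 2 of Lemma 1 therefore gives $1/t\le e^{1-Y}$, that is, $Y\le1+\log t$. Also $\mathbb E[\hat\ell_t(Y)]\le\mathbb E[\hat\ell_t(y^*)]=\ell^*$. Thus, by (5),

$$\mathbb E[\Delta(Y)]\le\mathbb E\big[\ell(Y)-\hat\ell_t(Y)\big]\le\frac{2+\log t}{\sqrt t}.$$

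Sum over $t<n$ and add $\Delta(0)\le1$ for the first round. $\square$

**Remark 1.** This implies (1) for every $n$. Our bound is at most $1+6\sqrt n\log n$, by direct calculation for $n\le2$ and because $\log n\ge1$ for $n\ge3$. The bound in (1) is at least $1+6.1\sqrt n\log n$, because $\sqrt n-1\le\frac12\sqrt n\log n$.

### 3.1 Lower Bound

For completeness we include the lower bound. It applies Le Cam's two-point method [11, Chapter 2] to a variant of the example in [9].

**Theorem 2.** *In either setting, for every $n$ and every algorithm there is a distribution for which $\mathbb E[R_n]\ge3\sqrt n/64$.*

*Proof.* Let $\gamma=1/(4\sqrt n)$. Under $\mathbb P_\pm$ let $X=1/2$ with probability $1/2\pm\gamma$, and $X=3/2$ otherwise. The least expected loss is $1$ over $y<1/2$ and $1\mp\gamma$ over $y\ge1/2$. So $\Delta(Y_t)\ge\gamma$ if $Y_t<1/2$ under $\mathbb P_+$, or if $Y_t\ge1/2$ under $\mathbb P_-$. Let $p$ and $q$ be the two mass functions of $(X_1,\dots,X_n)$. For any algorithm, randomised or not,

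$$\mathbb P_+\{Y_t<\tfrac12\}+\mathbb P_-\{Y_t\ge\tfrac12\}\ge\sum\min\{p,q\}\overset{(a)}\ge\frac12\Big(\sum\sqrt{pq}\Big)^2=\frac{(1-4\gamma^2)^n}2\ge\frac38,$$

where (a) is Cauchy–Schwarz with $\sum\max\{p,q\}\le2$. The two expected regrets therefore sum to at least $3n\gamma/8=3\sqrt n/32$. $\square$

## 4 Partial Information

Round $s$ reveals $\ell_s(y)$ for every $y\le Y_s$: either $X_s$ is observed, or $X_s>Y_s$ and $\ell_s(y)=y+1$. An algorithm whose waiting times never increase therefore knows $\hat\ell_t$ on all of $[0,Y_t]$. Ours moves to the largest near-minimiser in this interval.

> **Algorithm 1** (Longest Plausible Wait)
>
> Input: horizon $n$ and tolerances $\varepsilon_1,\varepsilon_2,\ldots\in[0,\infty]$.
>
> Start with $Y_1=m\doteq\frac12\log n$. After round $t$, set
> $$Y_{t+1}=\max\Big\{y\in[0,Y_t]:\ \hat\ell_t(y)\le\min_{z\le Y_t}\hat\ell_t(z)+\varepsilon_t\Big\}.$$

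The minimum and maximum exist by lower semicontinuity.

**Theorem 3.** *With $\varepsilon_t=2(1+m)\sqrt{\log(n)/t}$, Algorithm 1 satisfies*

$$\mathbb E[R_n]\le\sqrt n+(2+\log n)\Big(\tfrac32+4\sqrt{n\log n}\Big).$$

*Proof.* Let $u$ minimise $\ell$ on $[0,m]$. Then $\Delta(u)\le1/\sqrt n$ by Part 1 of Lemma 1. By (4), (5) and a union bound, with probability at least $1-2/n$,

$$|\hat\ell_t(y)-\ell(y)|\le\varepsilon_t/2\qquad\text{for all }y\le m\text{ and }t<n.$$

On this event $\hat\ell_t(u)\le\hat\ell_t(z)+\varepsilon_t$ for all $z\le m$, so the algorithm never moves below $u$. Consequently $\hat\ell_t(Y_{t+1})\le\hat\ell_t(u)+\varepsilon_t$, and hence $\ell(Y_{t+1})\le\ell(u)+2\varepsilon_t$. In the first round, and when the event fails, we use $\ell(Y_t)\le1+m$. Therefore

$$\mathbb E[R_n]\le n\Delta(u)+(1+m)+\frac2n\cdot n(1+m)+2\sum_{t<n}\varepsilon_t,$$

and the claim follows from $\sum_{t<n}t^{-1/2}\le2\sqrt n$. $\square$

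**Remark 2.** This implies (2) for every $n$. With $L=\log n$, our bound minus $7L^{3/2}\sqrt n$ equals $3+\frac32L+h\sqrt n$, where $h=1+\sqrt L(8-3L)$. The maximum of $h$ is at $L=8/9$ and is below $6.03$, so the difference is below $42$ for $n\le30$. For $n>30$ we have $h<-3$, so the difference is below $3$.

**Remark 3.** Algorithm 3 of [9] starts at $y_{\max}=2+\log_2n$ and retains a waiting time $y$ if

$$G_t(y)-G_t(y')+2\eta_t\ge(y-y')\big(1-G_t(y)-\eta_t\big)-1/\sqrt n\qquad\text{for all }y'\le y.$$

Here $G_t$ is the empirical distribution function of the times $\min\{X_s,Y_s\}$ and $\eta_t>0$ is a confidence radius. If $X=2$ always, then $G_t(y_{\max})=1$, the right side is negative at $y=y_{\max}$, and the algorithm never moves. It pays $2$ per round while $\ell(0)=1$, so its regret is $n$. The slip is in step (d) of display (9) in [9], where the test is used with $1-G_t(y')$ in place of $1-G_t(y)$. Algorithm 1 keeps the design of [9] and corrects the test.

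## 5 Removing the Logarithms

The proof of the main result of [9] is now complete. To go further, note that the last inequality in (5) is wasteful, because $S_t(x)$ has small variance wherever $S(x)$ is small. Define

$$B\doteq\{x\in[0,\infty):I(x)\le\ell^*\},\qquad d_t\doteq D_t+\int_B|S_t(x)-S(x)|\,dx.$$

The set $B$ is an interval containing every finite $x\le y^*$, and $|\hat\ell_t-\ell|\le d_t$ on $B$ by (5). Inside $B$, Lemma 1 makes $S$ decay exponentially. Outside $B$, we use the standard device of absorbing the variance into the excess loss.

**Lemma 2.** *For every $t\ge1$:*

1. *$\mathbb E[d_t^4]^{1/4}\le6/\sqrt t$.*
2. *If $a<\infty$ is a constant and $Y\in[0,a]$ is random, possibly depending on the data, then*
$$\mathbb E[\Delta(Y)]\le2\,\mathbb E\big[\hat\ell_t(Y)-\ell^*\big]+\frac{12}{\sqrt t}+\frac at.$$

*Proof.* Integrating (4) gives $\mathbb E[D_t^4]\le1/t^2$. With $\sigma^2=S(x)(1-S(x))\le1/4$, the formula for the fourth central moment of a binomial gives

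$$\mathbb E\big[(S_t(x)-S(x))^4\big]=\frac{\sigma^2(1+3(t-2)\sigma^2)}{t^3}\le\frac{S(x)}{t^2}.$$

By Minkowski's inequality and Part 2 of Lemma 1,

$$\mathbb E[d_t^4]^{1/4}\le\frac1{\sqrt t}\Big(1+\int_0^\infty\min\{1,e^{(1-x)/4}\}\,dx\Big)=\frac6{\sqrt t}.$$

For Part 2, outside $B$ we use $S-S_t\le S/2+(S-S_t)^2/(2S)$, reading the quotient as zero where $S=0$. Since $\int_{[0,y]\setminus B}S=(I(y)-\ell^*)_+\le\Delta(y)$, equation (3) gives

$$\ell(Y)-\hat\ell_t(Y)\le d_t+\frac{\Delta(Y)}2+\frac12\int_0^a\frac{(S(x)-S_t(x))^2}{S(x)}\,dx.$$

The left side equals $\Delta(Y)-(\hat\ell_t(Y)-\ell^*)$, and the integrand has mean at most $1/t$. Take expectations and rearrange, using $\mathbb E[d_t]\le6/\sqrt t$. $\square$

In the censored case one more logarithm comes from the union bound. We avoid it by updating only at the times $T\doteq\{1,2,4,\dots\}\cap[1,n)$, with a confidence level that depends on $n/t$. Similar schedules are well known for bandits [1, 2].

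**Theorem 4.** *With full information, FTL satisfies $\mathbb E[R_n]\le1+28\sqrt n$. With partial information, Algorithm 1 with $\varepsilon_t=9n^{1/4}t^{-3/4}$ for $t\in T$ and $\varepsilon_t=\infty$ otherwise satisfies $\mathbb E[R_n]\le250\sqrt n$.*

*Proof.* For FTL, the proof of Theorem 1 showed that $Y_{t+1}\le1+\log t$ and $\mathbb E[\hat\ell_t(Y_{t+1})]\le\ell^*$. Lemma 2 gives

$$\mathbb E[\Delta(Y_{t+1})]\le\frac{12}{\sqrt t}+\frac{1+\log t}{t}\le\frac{14}{\sqrt t},$$

and summing proves the first claim.

For Algorithm 1, let $v_t=\min_{y\le Y_t}\Delta(y)$, and choose a minimiser $u_t\le y^*$ (take $u_t=y^*$ if $y^*\le Y_t$). Then $[0,u_t]\subseteq B$. We have $v_{t+1}=v_t$ for $t\notin T$, and we claim that for $t\in T$,

$$v_{t+1}\le v_t+(2d_t-\varepsilon_t)_+.\tag{6}$$

This is clear if $u_t\le Y_{t+1}$. Otherwise $u_t$ fails the algorithm's test, while a minimiser $w$ of $\hat\ell_t$ on $[0,Y_t]$ passes it. So $w\le Y_{t+1}<u_t$ and $\hat\ell_t(w)<\hat\ell_t(u_t)-\varepsilon_t$. Both points lie in $B$, whence $v_{t+1}\le\Delta(w)\le v_t+2d_t-\varepsilon_t$. This proves (6).

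The elementary bound $(z-\varepsilon)_+\le27z^4/(256\varepsilon^3)$ and Part 1 of Lemma 2 give $\mathbb E[(2d_t-\varepsilon_t)_+]\le3n^{-3/4}t^{1/4}$. Summing geometric series,

$$\sum_{t\in T}t^{1/4}\le6.3\,n^{1/4},\qquad\sum_{t\in T}\sqrt t\le3.5\sqrt n.$$

Since $v_1\le1/\sqrt n$ by Lemma 1, it follows from (6) that $\mathbb E[v_t]\le20/\sqrt n$ for all $t\le n$.

For $t\in T$ we have $\hat\ell_t(Y_{t+1})\le\hat\ell_t(u_t)+\varepsilon_t\le\ell^*+v_t+d_t+\varepsilon_t$. Lemma 2 with $a=m$ therefore yields

$$\mathbb E[\Delta(Y_{t+1})]\le\frac{40}{\sqrt n}+2\varepsilon_t+\frac{24}{\sqrt t}+\frac mt.$$

The waiting time $Y_{t+1}$ is used in rounds $t+1,\dots,\min\{2t,n\}$, so

$$\mathbb E[R_n]\le1+m+40\sqrt n+\sum_{t\in T}\Big(18(nt)^{1/4}+24\sqrt t+m\Big)\le238\sqrt n+1+m+m|T|.$$

Finally, $|T|\le1+3m$ and $1+2m+3m^2\le6e^m=6\sqrt n$. $\square$

## 6 Conclusions

The identity $(e^yI(y))'=e^y\ell(y)$ supplies all the structure needed to learn a waiting time. Together with uniform convergence of the empirical distribution, it gives the upper bounds (1) and (2) in a few lines each. Theorems 2 and 4 show further that the minimax regret is $\Theta((\omega-\beta)\sqrt n)$ in both settings, so in the worst case censoring costs only a constant factor. We have not tried to optimise that factor, and we have not considered the distribution-dependent bounds also studied in [9].

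## Bibliography

[1] Jean-Yves Audibert and Sébastien Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

[2] Peter Auer and Ronald Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61:55–65, 2010.

[3] Qiming Cui and Michael Dinitz. Ski rental with distributional predictions of unknown quality. arXiv:2602.21104, 2026.

[4] Aryeh Dvoretzky, Jack Kiefer, and Jacob Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *The Annals of Mathematical Statistics*, 27:642–669, 1956.

[5] Eyal Even-Dar, Shie Mannor, and Yishay Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

[6] Anna R. Karlin, Mark S. Manasse, Lyle A. McGeoch, and Susan Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 11(6):542–571, 1994.

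[7] Rohan Kodialam. Optimal algorithms for ski rental with soft machine-learned predictions. arXiv:1903.00092, 2019.

[8] P. Krishnan, Philip M. Long, and Jeffrey Scott Vitter. Adaptive disk spindown via optimal rent-to-buy in probabilistic environments. *Algorithmica*, 23(1):31–56, 1999.

[9] Tor Lattimore, András György, and Csaba Szepesvári. On learning the optimal waiting time. In *Algorithmic Learning Theory*, 2014.

[10] Pascal Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, 18:1269–1283, 1990.

[11] Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[12] Haoyu Zhao and Wei Chen. Stochastic one-sided full-information bandit. arXiv:1906.08656, 2019.
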